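\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\RT}{\mathtt{RT}}
\newcommand{\MP}{\mathtt{MP}}
\newcommand{\St}{\mathrm{St}}

\title{Strongly-Connected Mean-Payoff Poorman Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a poorman game, two players hold an auction before each move of a token on a graph, and the winning bid is paid to the bank. Avni, Henzinger, and Ibsen-Jensen proved that on a finite strongly-connected graph, the mean-payoff value with respect to a budget ratio $r$ is the value of the random-turn game played with a coin of bias $r$. We give a short, self-contained proof of this theorem. A player whose current share of the money is $r+\epsilon$ bids a fraction of the total that is proportional to $\epsilon^2$. A one-line calculation shows that his weighted number of wins then never falls more than a constant below what the coin would give him in expectation. The strategy depends only on the current vertex and budgets. From any ratio above $r$ it guarantees the value exactly, and the accumulated weight lags behind its target by a bounded amount.
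\end{abstract}

\section{Introduction}
Games on graphs model an ongoing interaction between two opponents. A token travels along the edges forever, and its path decides the outcome. In a {\em mean-payoff} game the vertices carry weights, and the players, Max and Min, try to push the long-run average weight up and down, respectively.

Lazarus et al.~\cite{LLPSU99,LLPU96} proposed to sell each move by auction. Both players have budgets and submit sealed bids, and the move goes to whoever offers more. The price is paid to the opponent under {\em Richman} bidding and to the bank under {\em poorman} bidding. Since the unit of money is immaterial, the budgets matter only through Max's {\em ratio}, his share of the total. Another way to allocate moves is by chance: in the {\em random-turn game} with bias $r$, each move goes to Max with probability $r$.

The main theorem of Avni, Henzinger, and Ibsen-Jensen~\cite[Section~4.4]{AHI18} relates the two. Take a finite strongly-connected mean-payoff game and $r\in[0,1]$, and let $c$ be the value of the random-turn game with bias $r$. Under poorman bidding, Max can force a payoff of at least $c$ if his initial ratio is above $r$, and Min can force a payoff of at most $c$ if it is below $r$.

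We reprove this theorem by following a single quantity, the {\em surplus} $\epsilon$ by which Max's current ratio exceeds $r$. Suppose that he bids the fraction $s\epsilon^2$ of the total budget, where $s\in[0,1)$ measures the importance of the move. Let $\xi=1$ if he wins and $\xi=0$ if he loses. We show that his new surplus $\epsilon'$ is positive and that
\[
\frac1{\epsilon'}\;\le\;\frac1\epsilon+(\xi-r)s .
\]
The inequality telescopes, so the partial sums of the terms $(\xi-r)s$ are bounded from below. In the random-turn game, $\xi$ is a coin toss and the same sums are $o(n)$ after $n$ rounds, almost surely. For the right choice of $s$ at each vertex, either property gives Max a payoff of at least $c$. Exchanging the players completes the proof.

\begin{example}
\label{ex:slot}
Two advertisers bid every day for one slot, and Max counts the days on which he gets it. He starts with ratio $r+\epsilon_0$, where $\epsilon_0>0$, and always uses $s=1/2$. Summing the inequality shows that, for every $n$, he wins more than $rn-2/\epsilon_0$ of the first $n$ days.\hfill\qed
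\end{example}

Apart from the contraction principle and compactness, the only outside fact that we use is the law of large numbers for bounded martingale differences. It is needed only on the random-turn side.

\paragraph*{Related work}
We know of three earlier proofs. The original one~\cite{AHI18} runs an auxiliary walk on the positive reals, and assigns a budget and a bid to each position. It separates the cases $r\ge1/2$ and $r<1/2$, verifies two rational inequalities to maintain an invariant, and then argues that the walk cannot reach $0$. Avni, Henzinger, and \v{Z}ikeli\'c~\cite{AHZ19} treat {\em taxman} bidding, which interpolates between the two payment rules. They also use a walk, together with a perturbation of the bias and the continuity of the random-turn value. The simplest earlier construction that we know is due to Avni, Jecker, and \v{Z}ikeli\'c~\cite{AJZ21}, who introduced strategies whose bids depend only on the vertex and the budget. Their method fixes an error $\delta>0$, tunes a parameter through the shift function $-\log(1-x)/\log(1+x)$, and maintains a bound on the budget that is exponential in a perturbed energy. Both later papers state their guarantees up to an arbitrarily small error in the payoff.

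Our proof has no auxiliary walk, boundary argument, perturbation, or error parameter. Lemma~\ref{lem:bid} replaces all of them, and one calculation in it covers wins and losses for every $r$.

We owe two ideas to~\cite{AHI18}. The first is to scale bids by the {\em strength} of a vertex, defined from potentials, which builds on the Richman case~\cite{AHC19}. Lemma~\ref{lem:energy} is a form of their inequality between strengths and energy. The second is the quadratic scale. At position $x$ of their walk the surplus is of order $1/x$ and the bid is of order $1/x^2$, and this in turn generalizes a game solved in~\cite{LLPSU99}. What we add is to read the bid directly from the actual surplus, together with the resulting inequality for $1/\epsilon$. The existence of potentials is classical; it follows, for instance, from nonlinear Perron--Frobenius theory~\cite{GG04}. It is quoted without proof in~\cite{AHI18,AHZ19}. To be self-contained, we prove it by the standard vanishing-discount argument (see~\cite{Put05}).

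For a finite-horizon relative of Example~\ref{ex:slot}, Fikioris et al.~\cite{FKKMT26} give a different bidding rule that wins $rn-O(\sqrt n)$ out of $n$ auctions from ratio $r$.

\section{Preliminaries}
A game is a triple $\G=\langle V,E,w\rangle$, where $\langle V,E\rangle$ is a finite directed graph and $w:V\to\Real$. We write $N(v)$ for the set of successors of $v$, and assume that it is nonempty. For $h:V\to\Real$, put
\[
h^+(v)=\max_{u\in N(v)}h(u)\qquad\text{and}\qquad h^-(v)=\min_{u\in N(v)}h(u).
\]

\paragraph{Objectives}
The {\em energy} of a path $\pi=v_0,v_1,\ldots$ after $n$ rounds is $E(\pi^n)=\sum_{i<n}w(v_i)$. Its {\em payoff} is $\liminf_{n}E(\pi^n)/n$.

\paragraph{Strategies and plays}
Given the history, a strategy names a successor of the current vertex and a {\em legal} bid, that is, a real number between $0$ and the player's budget. The higher bidder moves the token and pays his or her bid to the bank. Ties may be resolved in any way. A strategy {\em guarantees} a property if the property holds against every strategy of the opponent. When Max has budget $B$ and Min has budget $C$, with $B+C>0$, Max's {\em ratio} is $B/(B+C)$. His {\em surplus} over $r$ is his ratio minus $r$.

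\begin{definition}
\label{def:value}
({\bf Mean-payoff values}) The poorman game $\G$ has value $c$ with respect to $r\in[0,1]$, written $\MP^r(\G)=c$, if the following hold from every initial vertex.
\begin{itemize}
\item Whenever Max's initial ratio is above $r$, he can guarantee a payoff of at least $c$.
\item Whenever Max's initial ratio is below $r$, Min can guarantee a payoff of at most $c$.
\end{itemize}
\end{definition}

These are the two guarantees established in~\cite{AHI18}. That paper also phrases values in terms of threshold ratios, and we cover that formulation in Section~\ref{sec:threshold}.

\paragraph{Random-turn games}
The game $\RT^r(\G)$ has the same graph and payoff as $\G$, and no budgets. In each round a fresh coin gives the move to Max with probability $r$, and otherwise to Min. We write $\MP(\RT^r(\G))=c$ if, from every vertex, Max can guarantee an expected payoff of at least $c$ and Min one of at most $c$. The existence of such a $c$ will come out of the proof.

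We use the following law of large numbers. If $x_0,x_1,\ldots$ are martingale differences with $|x_i|\le1$, then $\frac1n\sum_{i<n}x_i\to0$ almost surely. This follows from the Borel--Cantelli lemma and Azuma's inequality $\Pr[\,|\sum_{i<n}x_i|\ge\delta n\,]\le2e^{-\delta^2n/2}$~\cite{Azu67}.

\section{Mean-Payoff Poorman Games}
Fix $r\in[0,1]$. We analyze the budgets without reference to the graph, then the graph without reference to the budgets, and then combine the two.

\subsection{Warm up: a single bidding}
The next lemma contains everything that we need to know about the budgets.

\begin{lemma}
\label{lem:bid}
Suppose that Max has surplus $\epsilon>0$ and bids the fraction $s\epsilon^2$ of the total budget, where $s\in[0,1)$. Let $\xi=1$ if he wins and $\xi=0$ if he loses, and put $x=(\xi-r)s$. Then the bid is legal, his new surplus $\epsilon'$ is positive, and $1/\epsilon'\le1/\epsilon+x$.
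\end{lemma}
\begin{proof}
Scale the total budget to $1$, so that Max owns $r+\epsilon\le1$ and bids $b=s\epsilon^2<\epsilon$. The bid is legal and leaves him a positive budget. If he wins, his ratio becomes $(r+\epsilon-b)/(1-b)$. If he loses, Min pays at least $b$, so his ratio becomes at least $(r+\epsilon)/(1-b)$. Since $x^2\le s<1$, in both cases
\[
\epsilon'\;\ge\;\frac{r+\epsilon-\xi b}{1-b}-r
\;=\;\frac{\epsilon(1-x\epsilon)}{1-s\epsilon^2}
\;\ge\;\frac{\epsilon(1-x\epsilon)}{1-x^2\epsilon^2}
\;=\;\frac{\epsilon}{1+x\epsilon}\;>\;0 .
\]
Take reciprocals.
\end{proof}

\subsection{Potentials and strengths}
It remains to choose $s$ at each vertex and to say where Max moves. Both choices come from the optimality equation of the random-turn game.

\begin{lemma}
\label{lem:pot}
If $\G$ is strongly connected, then there are $c\in\Real$ and a {\em potential} $h:V\to\Real$ such that
\begin{equation}
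\label{eq:pot}
c+h(v)=w(v)+r\,h^+(v)+(1-r)\,h^-(v)\qquad\text{for all }v\in V.
\end{equation}
\end{lemma}
\begin{proof}
The equation is preserved by the substitution that exchanges the players,
\begin{equation}
\label{eq:swap}
(w,h,c,r)\mapsto(-w,-h,-c,1-r),
\end{equation}
so we may assume that $r\ge1/2$. Let $W=\max|w|$. For $\lambda\in[1/2,1)$, the map $g\mapsto w+\lambda(rg^++(1-r)g^-)$ is a $\lambda$-contraction in the maximum norm. Its fixed point $g$ has $\max|g|\le W/(1-\lambda)$. Put $h_\lambda=g-\min g\ge0$ and $c_\lambda=(1-\lambda)\min g\in[-W,W]$. Then
\[
c_\lambda+h_\lambda=w+\lambda\big(r\,h_\lambda^++(1-r)\,h_\lambda^-\big).
\]
As $\lambda r\ge1/4$, this gives $h_\lambda(u)\le4h_\lambda(v)+8W$ for every edge $\langle v,u\rangle$. Every vertex can be reached in fewer than $|V|$ steps from a zero of $h_\lambda$, so $h_\lambda$ is bounded independently of $\lambda$. Any limit point of $(h_\lambda,c_\lambda)$ as $\lambda\to1$ solves~\eqref{eq:pot}.
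\end{proof}

Fix such $h$ and $c$, and a number $K>\max h-\min h$. The {\em strength} of $v$ is
\[
\St(v)=\frac{h^+(v)-h^-(v)}{K}\in[0,1).
\]
We say that Max moves {\em greedily} if he always picks a successor of highest potential. The following lemma holds however the moves are allocated.

\begin{lemma}
\label{lem:energy}
Let $\pi=v_0,v_1,\ldots$ be the path of a play in which Max moves greedily. Let $\xi_i=1$ if Max moves in round $i$ and $\xi_i=0$ otherwise, and put $x_i=(\xi_i-r)\St(v_i)$. Then, for every $n$,
\[
E(\pi^n)\;\ge\;cn+K\Big(\sum_{i<n}x_i-1\Big).
\]
\end{lemma}
\begin{proof}
Greediness and~\eqref{eq:pot} give, respectively,
\[
h(v_{i+1})\ge h^-(v_i)+\xi_iK\,\St(v_i)
\qquad\text{and}\qquad
h(v_i)+c-w(v_i)=h^-(v_i)+rK\,\St(v_i).
\]
Subtracting, $w(v_i)-c+h(v_{i+1})-h(v_i)\ge Kx_i$. Sum over $i<n$ and use $h(v_n)-h(v_0)\le K$.
\end{proof}

\subsection{Putting the two together}

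\begin{theorem}
\label{thm:main}
For every strongly-connected mean-payoff poorman game $\G$ and every $r\in[0,1]$,
\[
\MP^r(\G)=\MP(\RT^r(\G))=c .
\]
More precisely, let $\epsilon>0$ and start at any vertex. If Max's initial ratio is $r+\epsilon$, he can guarantee $E(\pi^n)\ge cn-K/\epsilon$ for all $n$. If it is $r-\epsilon$, Min can guarantee $E(\pi^n)\le cn+K/\epsilon$ for all $n$.
\end{theorem}
\begin{proof}
In both games Max moves greedily. Let $x_i$ be as in Lemma~\ref{lem:energy}.

In the poorman game, let $\epsilon_i$ be his surplus before round $i$, so $\epsilon_0=\epsilon$. He bids the fraction $\St(v_i)\,\epsilon_i^2$ of the total budget. By Lemma~\ref{lem:bid}, all his bids are legal, every $\epsilon_i$ lies in $(0,1]$, and
\[
\sum_{i<n}x_i\;\ge\;\frac1{\epsilon_n}-\frac1{\epsilon_0}\;\ge\;1-\frac1\epsilon .
\]
Lemma~\ref{lem:energy} gives $E(\pi^n)\ge cn-K/\epsilon$, so the payoff is at least $c$.

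In $\RT^r(\G)$, the coin $\xi_i$ has mean $r$ and is independent of the history up to $v_i$. Whatever Min does, the $x_i$ are therefore martingale differences with $|x_i|\le1$, and $\sum_{i<n}x_i=o(n)$ almost surely. By Lemma~\ref{lem:energy}, the payoff is at least $c$ almost surely, and hence in expectation.

The substitution~\eqref{eq:swap} exchanges the players and leaves $K$ and the strengths unchanged. It turns the first guarantee into $E(\pi^n)\le cn+K/\epsilon$ when Min's share is $1-r+\epsilon$. It turns the second into $\limsup_nE(\pi^n)/n\le c$ almost surely in $\RT^r(\G)$. Thus both games have value $c$.
\end{proof}

This completes the proof of the theorem of~\cite{AHI18}. The rest of the paper records complements.

\begin{remark}{\bf Second-price bidding.}
Lemma~\ref{lem:bid} needs only that Max pays at most his bid when he wins, and that Min pays at least his bid when she wins. So Theorem~\ref{thm:main} also holds when the winner pays the lower bid to the bank. The equality of values for that rule was observed in~\cite{AHI18}.
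\end{remark}

\begin{remark}{\bf Taxman bidding.}
Suppose that a portion $\tau\in[0,1)$ of the winning bid goes to the opponent and the rest to the bank. Put $p=\frac{r+\tau(1-r)}{1+\tau}$ and $\theta=\frac{1-\tau}{1+\tau}$. Take $h$ and $c$ for the bias $p$, and take $K$ so large that all strengths are at most $\theta$. With surplus $\epsilon$ over $r$, at a vertex of strength $s$, Max bids the fraction $b=s\epsilon^2/(1+\tau)$. For $x=(\xi-p)s$ we have $x^2\le\theta s$, and so
\[
\epsilon'\;\ge\;\frac{r+\epsilon+\tau b-\xi(1+\tau)b}{1-(1-\tau)b}-r
\;=\;\frac{\epsilon(1-x\epsilon)}{1-\theta s\epsilon^2}\;\ge\;\frac{\epsilon}{1+x\epsilon}.
\]
Replacing $r$ by $1-r$ replaces $p$ by $1-p$, so the rest of the proof is unchanged. For $\tau<1$ and strongly-connected $\G$, this recovers the value $\MP(\RT^p(\G))$ found in~\cite{AHZ19}, with the energy bounds of Theorem~\ref{thm:main}.
\end{remark}

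\subsection{Extension to threshold ratios}
\label{sec:threshold}
Call $r$ the {\em threshold ratio} for a payoff $c$ if Max can guarantee at least $c$ from every ratio above $r$, and Min can guarantee {\em strictly} less than $c$ from every ratio below $r$. Strictness cannot be expected when all paths have the same payoff. We show that this is the only obstacle, and also that Definition~\ref{def:value} determines a single number for $0<r<1$.

\begin{proposition}
Let $\G$ be strongly connected and write $c_r=\MP(\RT^r(\G))$.
\begin{enumerate}
\item The function $r\mapsto c_r$ is continuous. For $0<r<1$, no number other than $c_r$ satisfies Definition~\ref{def:value}.
\item Unless all infinite paths have the same payoff, this function is strictly increasing, and every $r\in[0,1]$ is the threshold ratio for $c_r$ at every vertex.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $h$ and $g$ be potentials for the biases $r$ and $q$. Add a constant to $h$ so that $h\ge g$, with equality on a nonempty set $Z$. For $v\in Z$, subtracting the two instances of~\eqref{eq:pot} gives
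\[
c_r-c_q=r\,(h^+-g^+)(v)+(1-r)\,(h^--g^-)(v)+(r-q)\,(g^+-g^-)(v),
\]
and the first two terms are nonnegative.

(1) With $L=\max g-\min g$, we get $c_r-c_q\ge-L|r-q|$. Shifting $h$ to touch $g$ from below instead gives $c_r-c_q\le L|r-q|$. This proves continuity at $q$. Now let $d$ satisfy Definition~\ref{def:value} for $r\in(0,1)$. Starting from a ratio strictly between $r$ and $q$ and applying Theorem~\ref{thm:main} for $q$, we find that $d\le c_q$ if $q>r$ and $d\ge c_q$ if $q<r$. Hence $d=c_r$.

(2) Suppose that $r>q$ and $c_r\le c_q$. Then all three terms vanish, so $h^+(v)=g^+(v)=g^-(v)$ for $v\in Z$. Each $u\in N(v)$ then has $h(u)\le h^+(v)=g^-(v)\le g(u)$, and so lies in $Z$. By strong connectivity $Z=V$, and $g^+=g^-$ everywhere. Thus $w(v)=c_q+g(v)-g(u)$ on every edge $\langle v,u\rangle$, and all paths have payoff $c_q$. This proves strict monotonicity. Finally, if Max's ratio is below $r$, choose $q$ strictly between the two. By Theorem~\ref{thm:main}, Min guarantees a payoff of at most $c_q<c_r$.
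\end{proof}

\section{Discussion}
The proof shows why the two games have the same value: in both, the energy is controlled by the sum of the terms $(\xi_i-r)\St(v_i)$. It also shows where the bank is used. Because money leaves the game, Lemma~\ref{lem:bid} has the denominator $1-s\epsilon^2$, which absorbs the second-order term $x^2\epsilon^2$. Under Richman bidding that denominator is $1$, and this calculation does not apply.

We have treated strongly-connected graphs only. In~\cite{AHI18}, general graphs are handled by solving the bottom strongly-connected components and then playing a generalized reachability game. Theorem~\ref{thm:main} supplies the first of these steps, and we do not revisit the second.

\small
\begin{thebibliography}{10}

\bibitem{AHC19}
G.~Avni, T.~A. Henzinger, and V.~Chonev.
\newblock Infinite-duration bidding games.
\newblock {\em J. ACM}, 66(4), 2019. arXiv:1705.01433.

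\bibitem{AHI18}
G.~Avni, T.~A. Henzinger, and R.~Ibsen-Jensen.
\newblock Infinite-duration poorman-bidding games.
\newblock In {\em Proc. WINE}, 2018. Full version: arXiv:1804.04372.

\bibitem{AHZ19}
G.~Avni, T.~A. Henzinger, and {\DJ}.~\v{Z}ikeli\'c.
\newblock Bidding mechanisms in graph games.
\newblock In {\em Proc. MFCS}, 2019. arXiv:1905.03835.

\bibitem{AJZ21}
G.~Avni, I.~Jecker, and {\DJ}.~\v{Z}ikeli\'c.
\newblock Infinite-duration all-pay bidding games.
\newblock In {\em Proc. SODA}, pages 617--636, 2021. arXiv:2005.06636.

\bibitem{Azu67}
K.~Azuma.
\newblock Weighted sums of certain dependent random variables.
\newblock {\em T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem{FKKMT26}
G.~Fikioris, R.~Kleinberg, Y.~Kolumbus, Y.~Mansour, and \'E.~Tardos.
\newblock Robust temporal guarantees in budgeted sequential auctions.
\newblock arXiv:2602.17916, 2026.

\bibitem{GG04}
S.~Gaubert and J.~Gunawardena.
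\newblock The Perron--Frobenius theorem for homogeneous, monotone functions.
\newblock {\em Trans. Amer. Math. Soc.}, 356:4931--4950, 2004.

\bibitem{LLPSU99}
A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, W.~R. Stromquist, and D.~H. Ullman.
\newblock Combinatorial games under auction play.
\newblock {\em Games and Economic Behavior}, 27(2):229--264, 1999.

\bibitem{LLPU96}
A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, and D.~Ullman.
\newblock Richman games.
\newblock In {\em Games of No Chance}, pages 439--449. Cambridge University Press, 1996.

\bibitem{Put05}
M.~L. Puterman.
\newblock {\em Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
\newblock Wiley, 2005.

\end{thebibliography}
\end{document}
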